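# How Accurately Must the Feasibility Pump Solve Its MILPs?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, the worst-case number of iterations of the enhanced Feasibility Pump for convex mixed integer nonlinear programs. The number $n$ of integer variables and an integrality tolerance in $(0,1/4]$ are fixed, and $R$ bounds the diameter of the relaxation in the integer variables. For $n\ge3$, the answer is $\Theta(R^{(n-2)/2})$ if the linear subproblems are solved to optimality, and $\Theta(R^{(n-1)/2})$ if any feasible solution is accepted. We find the whole trade-off between these cases. An absolute optimality gap of order $R^{1/6}$ leaves the worst-case order unchanged, and every gap of larger order raises it. For $n=2$ and exact subproblems, the answer is $\Theta(\log R/\log\log R)$.

## 1 Introduction

Solving a Mixed Integer Linear Program (MILP) to optimality often takes much longer than finding a reasonable solution, so algorithms that solve many MILPs tend to interrupt them. One such algorithm is the Feasibility Pump (FP) of Bonami, Cornuéjols, Lodi and Margot [3]. It combines the heuristic of Fischetti, Glover and Lodi [7] with outer approximation [6], and looks for a solution of

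$$(MINLP)\qquad g(x,y)\le b,\quad x\in\mathbb Z^n,\quad y\in\mathbb R^{n'},$$

where $g$ is differentiable and the region $g(x,y)\le b$ is convex. An MILP finds the integer point of the current outer approximation nearest to the last iterate. A nonlinear program (NLP) then projects this point onto the region and yields new cuts.

It is proved in [3] that the enhanced FP is finite when $x$ is bounded. The authors observe that this does not require optimal MILP solutions, and their implementation interrupts the MILPs. We ask how many iterations the MILP objective saves, and how accurately it must be optimized to keep the saving.

Fix $n$ and an integrality tolerance $0<\varepsilon\le1/4$, and assume that the NLPs are solved exactly. Let $R$ bound the diameter of the region in the $x$-space, and let $G$ be the absolute optimality gap allowed in the MILPs. For $n\ge3$, we show that the worst-case number of iterations has the following order.

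| Gap | Iterations |
|---|---|
| $0\le G\le R^{1/6}$ | $R^{(n-2)/2}$ |
| $R^{1/6}\le G\le R^{1/4}$ | $G^3R^{(n-3)/2}$ |
| $R^{1/4}\le G\le R^{1/2}$ | $G\,R^{(n-2)/2}$ |
| $G\ge R^{1/2}$ | $R^{(n-1)/2}$ |

Thus the MILP objective is worth exactly one dimension, and the thresholds do not depend on $n$. For $n=2$, the order is $\min\{G,\sqrt R\}+\log R/\log\log R$. The constants do not depend on $g$ or on the number of continuous variables.

The upper bound in the last row follows from the classical packing argument of Dudley [5]. Ararat, Ulus and Umer [1] prove the corresponding rate for an outer approximation algorithm with projection cuts in vector optimization. That argument does not use the MILP objective, and we know of no earlier iteration bound for this FP that does. The analyses in [4,8] concern pumps that round componentwise. Hijazi, Bonami and Ouorou [9] show that outer approximation can need $2^n$ iterations with $n$ binary variables, whereas here $n$ is fixed and $R$ grows. Algorithms that query suitably central points need only logarithmically many oracle calls in fixed dimension; see [2].

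Section 2 describes the algorithm, and Section 3 gives three counting lemmas. The upper bounds are proved in Section 4. Sections 5 and 6 construct matching instances, first for exact MILPs and then for positive gaps.

## 2 Feasibility Pump When the MILPs Are Solved Approximately

Let $C$ be the projection of the region $g(x,y)\le b$ onto the $x$-space. We assume that $C$ is nonempty and closed, with diameter at most $R$, where $R\ge16$. Norms without a subscript are Euclidean.

The enhanced FP starts at a point $(\bar x^0,\bar y^0)$ of the region. At iteration $i\ge1$, its MILP minimizes $\|x-\bar x^{i-1}\|_1$ over $\mathbb Z^n\times\mathbb R^{n'}$ subject to

$$g_j(\bar x^t,\bar y^t)+\nabla g_j(\bar x^t,\bar y^t)^T\begin{pmatrix}x-\bar x^t\\ y-\bar y^t\end{pmatrix}\le b_j,\qquad 0\le t<i,\tag{1}$$

$$(\hat x^t-\bar x^t)^T(x-\bar x^t)\le0,\qquad 1\le t<i.\tag{2}$$

Cut (1) is included whenever $g_j$ is convex or constraint $j$ is active at $(\bar x^t,\bar y^t)$. All these cuts are valid for the region [3].

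If the MILP is infeasible, so is MINLP, and the algorithm stops. Otherwise the solver returns a solution $(\hat x^i,\hat y^i)$, and the NLP finds a point $(\bar x^i,\bar y^i)$ of the region minimizing $\|x-\hat x^i\|$. The algorithm stops if $\|\hat x^i-\bar x^i\|\le\varepsilon$.

The *basic FP* omits (2). When the active gradients are linearly independent at every NLP solution, (1) implies (2) [3, Section 4], so the two versions coincide.

The MILPs are solved *with gap $G$* if each returned solution has value at most the optimum plus $G$. Our upper bounds even allow $\kappa$ times the optimum plus $G$, for any fixed $\kappa\ge1$. Implicit constants depend only on $n$, $\varepsilon$ and $\kappa$.

Write $z_t=\hat x^t$ and $p_t=\bar x^t$. Let $1,\dots,N$ be iterations at which the algorithm does not stop, and put $u_t=(z_t-p_t)/\|z_t-p_t\|$. We use only two properties of the MILP solutions:

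$$u_t^T(z_\tau-p_t)\le0\qquad\text{for }1\le t<\tau\le N,\tag{3}$$

$$\|p_{t+1}-p_t\|\le\|z_{t+1}-p_t\|_1\le\kappa\|w-p_t\|_1+G\qquad\text{for all }w\in C\cap\mathbb Z^n.\tag{4}$$

In (4), the first inequality holds because projection is nonexpansive, and the second because the MILP is a relaxation.

The next example shows that our bounds need a positive tolerance.

**Example 1** Take $0\le x_1\le R$, $0\le x_2\le1/2$ and $e^{-x_1}\le x_2$. For an integer $2\le a\le R-2$, the projection of $(a,0)$ is $(\alpha,e^{-\alpha})$ with $a<\alpha<a+1$. On the line $x_2=0$, the new cut is $x_1\ge\alpha+1$, so the next optimal MILP solution is $(a+2,0)$. With $\varepsilon=0$, the FP takes about $R/2$ iterations. □

## 3 Separated Families

An *element in dimension $k$* is a pair $a=(x,m)\in\mathbb R^k\times[-1,1]^k$, with *position* $x$ and *slope* $m$. Let $Q$ be the quadratic form $Q(x,m)=x^Tm$. A family of elements is *$\delta$-separated* if $Q(a-a')\ge\delta>0$ for any two of its members. In dimension $0$, such a family has at most one member.

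If all slopes agree in some coordinate, we may delete that coordinate from the positions and slopes. This preserves every value $Q(a-a')$ and does not increase distances.

The first lemma is Dudley's bound, written using Minty's parametrization of monotone sets [10].

**Lemma 1** *A $\delta$-separated family in dimension $k$ whose positions have diameter at most $R$ has $O_k((1+R/\delta)^{k/2})$ members.*

**Proof:** The points $x+Rm$ form a set of diameter at most $(1+2\sqrt k)R$. Since $\|v+w\|^2\ge4v^Tw$, their mutual distances are at least $2\sqrt{R\delta}$. Compare volumes. □

When the members have nearby partners, we can pass to a lower dimension at a controlled cost. Below, $c_k$ denotes a positive constant depending only on $k$.

**Lemma 2** *Let $k\ge1$, $0<\delta\le\Delta$ and $\beta\ge1$. Let $a_1,a_1',\dots,a_M,a_M'$ be elements in dimension $k$ such that:*

1. *$a_1,\dots,a_M$ are $\Delta$-separated;*
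2. *$Q(b-b')\ge-\beta\Delta$ for any two of the $2M$ elements;*
3. *$Q(a_i-a_i')\ge\delta$, and the positions of $a_i$ and $a_i'$ are at most $D$ apart.*

*Then there is a $\Delta/2$-separated family in dimension $k-1$ with at least $c_kM\delta/(\beta D)$ members. It is obtained by taking one point from each of some of the segments $[a_i,a_i']$ and deleting a coordinate.*

**Proof:** Put $\omega_i=Q(a_i-a_i')$, and consider

$$b_i=(1-\theta_i)a_i+\theta_ia_i',\qquad 0\le\theta_i\le\frac{\delta}{16\beta\omega_i}.$$

Then $\theta_i\le1/(16\beta)$ and $\theta_i\omega_i\le\Delta/16$. Because $Q$ is a quadratic form, the quantity

$$Q(b_i-b_j)+\theta_i(1-\theta_i)\omega_i+\theta_j(1-\theta_j)\omega_j$$

is a weighted average of the four values $Q(b-b')$ with $b\in\{a_i,a_i'\}$ and $b'\in\{a_j,a_j'\}$. The weight of $Q(a_i-a_j)$ is $(1-\theta_i)(1-\theta_j)$. Hence, for $i\ne j$,

$$Q(b_i-b_j)\ge\Delta-(\theta_i+\theta_j)(1+\beta)\Delta-\Delta/8\ge\Delta/2.$$

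The slopes of $a_i$ and $a_i'$ are at least $\omega_i/D$ apart. As $\theta_i$ varies, some coordinate of the slope of $b_i$ therefore sweeps a subinterval of $[-1,1]$ of length at least $\delta/(16\sqrt k\,\beta D)$. At least $M/k$ indices share this coordinate, and some number lies in at least $M\delta/(32k^{3/2}\beta D)$ of their intervals. For these indices, choose $\theta_i$ to attain that number, and delete the coordinate. □

**Lemma 3** *Suppose that the positions of a $\delta$-separated family of size $M$ in dimension $k\ge1$ lie on $r\le M/4$ polygonal paths of total length at most $\Lambda$. Then there is a $\delta/2$-separated family in dimension $k-1$ with at least $c_k\delta M^2/\Lambda$ members. Its positions have no larger diameter, and lie on $r$ paths of total length at most $\Lambda$.*

**Proof:** Assign each position to one path, and shortcut the paths so that they join their positions in order. Along each path, form disjoint pairs of consecutive members. This gives at least $(M-r)/2\ge3M/8$ pairs. At most $M/4$ of them have positions more than $4\Lambda/M$ apart. Apply Lemma 2 to the others, with $\Delta=\delta$ and $\beta=1$. □

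## 4 Convergence

In this section we assume $G\ge1$. Raising $G$ to $1$ does not change the order of the bounds to be proved.

Let $t<\tau$ and $u_t^Tu_\tau\ge1/2$. By (3) and the validity of the cuts,

$$u_t^T(p_t-p_\tau)\ge u_t^T(z_\tau-p_\tau)\ge\varepsilon/2,\qquad u_\tau^T(p_\tau-p_t)\ge0.\tag{5}$$

**Lemma 4** *The indices $1,\dots,N$ split into $O(1)$ classes. Each class gives an $\varepsilon/2$-separated family in dimension $n-1$, whose positions are its points $p_t$ with one coordinate deleted.*

**Proof:** Choose the classes so that, within each, $u_t^Tu_\tau\ge1/2$, and $\|u_t\|_\infty$ is attained in the same coordinate with the same sign. By (5), the elements $(p_t,u_t/\|u_t\|_\infty)$ are $\varepsilon/2$-separated. Delete that coordinate. □

Put $A=5n\kappa$, and call step $t<N$ *long* if $\|p_{t+1}-p_t\|>AG$. Cutting the sequence $1,\dots,N$ at the long steps divides it into *runs*. Let $r_K$ be the number of runs, other than the last, with at least $K$ indices.

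Lemma 3 will control the indices within runs, so the main task is to bound $r_K$. We first show that long steps start only where $C$ has little room. For $\rho\ge1$, call $t$ *$\rho$-sharp* if $C$ does not contain the ball with center $p_t-2\rho u_t$ and radius $\rho$.

**Lemma 5** *In a run counted by $r_K$, the last $K$ indices are $AK$-sharp.*

**Proof:** Put $\rho=AK$. Let $t$ end the run, and let $\tau$ be one of its last $K$ indices, so that $\|p_\tau-p_t\|\le\rho G$. If $\tau$ is not $\rho$-sharp, then $C$ contains a ball of radius $\rho$ lying within distance $4\rho G$ of $p_t$. Shrink this ball toward $p_t$ by the factor $\sqrt n/\rho$. The resulting ball lies in $C$ and contains an integer point $w$ with $\|w-p_t\|_1\le4nG$. By (4), step $t$ is not long, a contradiction. □

At sharp indices we obtain a convex function of $n-1$ variables, which plays the role of minus the thickness of $C$. For the rest of this section, put $\delta=\varepsilon/48$.

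**Lemma 6** *The $\rho$-sharp indices split into at most $c_0$ groups, where $c_0$ depends only on $n$. Each group has an orthogonal projection $p_t\mapsto x_t\in\mathbb R^{n-1}$, a convex function $F$ on $\mathbb R^{n-1}$, and subgradients $m_t\in\partial F(x_t)$ such that*

$$-2\rho\le F(x_t)\le0,\qquad\|m_t\|\le1,\qquad(m_t-m_\tau)^T(x_t-x_\tau)\ge\delta\quad(t\ne\tau).\tag{6}$$

*Within a group, $\|m_t\|_\infty$ is attained in the same coordinate with the same sign.*

**Proof:** For a sharp index $t$, choose $w_t\notin C$ in its ball, and a unit vector $u_t'$ with $u_t'^T(x-w_t)\le0$ on $C$. Then

$$(u_t'-u_t)^T(w_t-p_t)\ge\rho,\qquad\|w_t-p_t\|\le3\rho,$$

so $\|u_t-u_t'\|\ge1/3$. The unit vector $e_t$ in direction $u_t-u_t'$ satisfies $u_t^Te_t=-u_t'^Te_t\ge1/6$.

Partition the unit sphere into finitely many cells of diameter at most $1/12$, and group the indices by the cells of $u_t$ and $e_t$. In a group, let $e$ be one of the vectors $e_t$. Then $u_t^Te\ge1/12$ and $u_t'^Te\le-1/12$ throughout the group. With maxima taken over the group, define

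$$F_1(x)=\max_t\frac{u_t^T(x-p_t)}{u_t^Te},\qquad F_2(x)=\max_t\frac{u_t'^T(x-w_t)}{-u_t'^Te},\qquad F=\frac{F_1+F_2}{24}.$$

The function $F$ is constant along lines parallel to $e$, so we regard it as a function on $e^\perp$. Let $x_t$ be the projection of $p_t$ onto $e^\perp$. We have $F_1(p_t)=0$ and $-36\rho\le F_2(p_t)\le0$.

Let $24m_t$ be the sum of $u_t/(u_t^Te)$ and the gradient of a piece of $F_2$ active at $p_t$. Then $m_t$ lies in $e^\perp$, is a subgradient of $F$ at $x_t$, and has norm at most $1$. The last inequality in (6) follows from (5) and the monotonicity of $\partial F_2$. Finally, subdivide the groups by coordinate and sign. □

**Lemma 7** *If $n=2$, then $r_1=O(\log R/\log\log R)$. If $n\ge3$, then $r_1=O(R^{(n-2)/2})$, and there is a constant $\gamma>0$ such that, for all $K\ge1$,*

$$r_K=O\left(K2^{-\gamma K/2}R^{(n-2)/2}+K^4G\,R^{(n-3)/2}\right).\tag{7}$$

**Proof:** Apply Lemma 6 with $\rho=AK$, and write $F_t=F(x_t)$. By (6), at most one index in each group has $\|m_t\|<\delta/(2R)$. Call such indices exceptional.

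*The planar case.* We use a product argument like those for the discrete Newton method [11]. Take $K=1$. After a reflection if necessary, list the nonexceptional indices of a group as $0,\dots,J$ with $0<m_0<\dots<m_J$. By (6), $x_{j+1}-x_j\ge\delta/m_{j+1}$, so $F_{j+1}-F_j\ge\delta m_j/m_{j+1}$. Summing and comparing arithmetic and geometric means gives

$$2A\ge\delta J\left(\frac{\delta}{2R}\right)^{1/J}.$$

Hence $J=O(\log R/\log\log R)$, and Lemma 5 gives the bound on $r_1$.

*Counting sharp indices.* Now let $n\ge3$, and put $\alpha_t=\|m_t\|_\infty$. Say that $t$ has *level* $l$ if $2^{-l-1}<\alpha_t\le2^{-l}$, and level $\infty$ if $\alpha_t=0$. For $\alpha_t>0$, delete the common coordinate from $(x_t,m_t/\alpha_t)$ to obtain an element $a_t$ in dimension $n-2$.

For two indices of a group, put $X=m_t^T(x_t-x_\tau)$ and $Y=m_\tau^T(x_\tau-x_t)$. Then

$$Q(a_t-a_\tau)=\frac X{\alpha_t}+\frac Y{\alpha_\tau},\qquad X\ge F_t-F_\tau,\qquad Y\ge F_\tau-F_t,\qquad X+Y\ge\delta.\tag{8}$$

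If $\alpha_t\ge\alpha_\tau$, it follows that

$$\alpha_tQ(a_t-a_\tau)\ge\delta-(F_t-F_\tau)\left(\frac{\alpha_t}{\alpha_\tau}-1\right).\tag{9}$$

Divide $[-2\rho,0]$ into $O(K)$ intervals of length at most $\delta/2$. A *block* consists of the indices with a given group, a given finite level $l$, and $F_t$ in a given interval. By (9), its elements are $\delta2^{l-1}$-separated.

A nonexceptional index has $2^l=O(R)$. By Lemma 1, its block has $O((R2^{-l})^{(n-2)/2})$ members. Therefore the number of $\rho$-sharp indices of level at least $L$ is

$$O\left(1+K2^{-L/2}R^{(n-2)/2}\right).\tag{10}$$

Taking $K=1$ and $L=0$ bounds $r_1$.

*Finding a pair in each remaining run.* Put $\gamma=\delta/(288c_0^2A)$ and $L=\lceil\gamma K\rceil$. Since $r_K\le r_1$, we may assume $K\ge1/\gamma$. By (10), we need only count the runs whose last $K$ indices all have level below $L$.

In such a run, one group contains $J+1$ of these indices, where $J\ge K/(2c_0)$. Order them by nondecreasing $\alpha$. Let $f_j$ and $\lambda_j$ be the successive increments of $F$ and $\log_2\alpha$. We claim that $f_j(2^{\lambda_j}-1)\le\delta/2$ for some $j$.

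Otherwise all $f_j$ are positive. Since $\sum f_j\le2\rho$ and $\sum\lambda_j\le L$, some $j$ satisfies both

$$f_j\le6\rho/J\le12c_0A\qquad\text{and}\qquad\lambda_j\le3L/J\le12c_0\gamma\le1.$$

For this $j$, we get $f_j(2^{\lambda_j}-1)\le f_j\lambda_j\le\delta/2$, a contradiction.

By (9), the run therefore contains two indices $t,\tau$ of one group with $\alpha_t\ge\alpha_\tau$ and $Q(a_t-a_\tau)\ge\delta/2$. Their positions are at most $AGK$ apart.

*Counting the pairs.* Choose one such pair per run, and classify the pairs by the block of $\tau$. There are $O(K^2)$ classes. Consider a class of $M$ pairs whose block has level $l$, and put $\Delta=\delta2^{l-1}$.

The elements $a_\tau$ are $\Delta$-separated. All $2M$ indices have $\alpha>2^{-l-1}$, so (8) gives $Q(b-b')\ge-(16\rho/\delta)\Delta$ for any two of their elements. Apply Lemma 2 with $\beta=16\rho/\delta$, $D=AGK$, and $\delta/2$ in place of $\delta$. We obtain a $\delta/4$-separated family in dimension $n-3$ of size $\Omega(M/(K^2G))$. Lemma 1 gives $M=O(K^2GR^{(n-3)/2})$. Summing over the classes proves (7). □

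**Theorem 1** *Fix $n\ge2$ and $\varepsilon>0$. Under the assumptions of Section 2, the number of iterations of the enhanced FP with gap $G$ is*

$$O\left(R^{(n-2)/2}+\min\{G^3,\ G\sqrt R,\ R\}\,R^{(n-3)/2}\right)\qquad\text{if }n\ge3,$$

$$O\left(\frac{\log R}{\log\log R}+\min\{G,\sqrt R\}\right)\qquad\text{if }n=2.$$

**Proof:** Lemmas 4 and 1 give $N=O(R^{(n-1)/2})$.

The points $p_t$ lie on $r_1+1$ paths, one per run, of total length at most $AGN$. Consider the largest class of Lemma 4. Either $N=O(r_1+1)$, or Lemma 3 gives an $\varepsilon/4$-separated family of size $\Omega(N/G)$ in dimension $n-2$. By Lemma 1,

$$N=O\left(r_1+GR^{(n-2)/2}\right).$$

Together with Lemma 7, this settles $n=2$. For $n\ge3$, it remains to prove

$$N=O\left(R^{(n-2)/2}+G^3R^{(n-3)/2}\right).\tag{11}$$

Put $K^*=\lceil(4/\gamma)\log_2(2G)\rceil$. Apart from the last run, the runs with fewer than $K^*$ indices contain at most $\sum_{K<K^*}r_K$ indices in total. By (7), this sum is within the bound (11).

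Let the other runs number $r$ and contain $M$ indices. Again by (7),

$$r\le r_{K^*}+1=O\left(R^{(n-2)/2}/G+G^2R^{(n-3)/2}\right).$$

We are done unless $M$ exceeds a large constant times $Gr$. In that case, take a class of Lemma 4 containing $\Omega(M)$ of these indices, and apply Lemma 3 to them with $\Lambda=AGM$. The resulting family has size $\Omega(M/G)$, which is at least $4r$. A second application gives an $\varepsilon/8$-separated family of size $\Omega(M/G^3)$ in dimension $n-3$. Lemma 1 proves (11). □

## 5 Lower Bounds When the MILPs Are Solved Exactly

For $n\ge3$, we place the iterates on a paraboloid inside a hyperplane whose integer points are widely spaced. The region lies just off this hyperplane, except near the last iterate. Linearizations of inactive constraints remove all competing integer points.

**Theorem 2** *Fix $n\ge2$ and $0<\varepsilon\le1/4$. For all large $R$, there is a feasible instance of diameter at most $R$ on which the basic and enhanced FP, with exact MILP solutions, take $\Omega(R^{(n-2)/2})$ iterations if $n\ge3$, and $\Omega(\log R/\log\log R)$ iterations if $n=2$. The instance has no continuous variables and has $O(1)$ differentiable convex constraints.*

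**Proof:** *The planar case.* Let $\theta(s)=1/2-\ln s/(8\ln R)$ for $s\ge1$, extended by its tangent for $s<1$. Take

$$1\le x_1\le R,\qquad0\le x_2\le\frac34+\frac{x_1}{4R},\qquad\theta(x_1)\le x_2.$$

The linear constraints allow only the feasible point $(R,1)$ and integer points with $x_2=0$. For $1\le a\le R/2$, the projection of $(a,0)$ is $(\alpha,\theta(\alpha))$ with $a<\alpha<a+1$, at distance at least $3/8$. On $x_2=0$, its cut reads $x_1\ge\alpha(1+8\theta(\alpha)\ln R)$.

The least integer $a'$ satisfying this cut is at most $a(3+8\ln R)$. If $a'\le R/2$, the next MILP solution is $(a',0)$. Starting at the projection of $(1,0)$ gives the bound.

*The iterates for $n\ge3$.* Put $k=n-2$, and let $q$ be a positive integer. Order $\{0,\dots,q\}^k$ so that $a$ precedes $a'$ when

$$(-1)^{a_{j+1}+\dots+a_k}(a_j'-a_j)>0$$

at the highest coordinate $j$ in which they differ. In this *snake order* $a(0),\dots,a(N)$, consecutive points differ by one unit in one coordinate, and $N\ge q^k$.

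By Bertrand's postulate, there are primes $\lambda_1,\dots,\lambda_k=O(q)$ with $\lambda_1\ge100nq$ and $\lambda_{j+1}\ge2\lambda_j$. Define

$$\zeta(x)=\lambda_1\cdots\lambda_k\Big(x_n-\sum_{j=1}^kx_j/\lambda_j\Big),\qquad H=\{x:\zeta(x)=0\}.$$

The function $\zeta$ is integer valued on $\mathbb Z^n$, and $\lambda_j$ divides $x_j$ at every integer point of $H$. Let $\nu\perp H$ satisfy $\zeta(\nu)=1$, so that $\|\nu\|\le1$. Our iterates will be

$$z_t=\Big(\lambda_1a_1(t),\dots,\lambda_ka_k(t),\ 9\|a(t)\|^2,\ \sum_ja_j(t)\Big)\in H.$$

*The region.* Let $d_t$ be the orthogonal projection onto $H$ of

$$\big(18a_1(t)/\lambda_1,\dots,18a_k(t)/\lambda_k,\,-1,\,0\big).$$

Then $1\le\|d_t\|\le2$ and $d_t^T(z_\tau-z_t)=-9\|a(\tau)-a(t)\|^2$. For $t<N$, put $v_t=z_t-d_t+\nu/2$. For $\tau\ne t$, we obtain

$$(z_t-v_t)^T(v_\tau-v_t)\le-9+8<0,\qquad(z_t-v_t)^T(z_\tau-v_t)\le-9+4+\tfrac14<0.\tag{12}$$

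Thus $v_t$ is the projection of $z_t$ onto $V=\operatorname{conv}\{v_0,\dots,v_{N-1},z_N\}$. For a small $\eta>0$, let $C$ be defined by the differentiable convex constraint

$$\operatorname{dist}(x,V)^2\le\eta^2.\tag{13}$$

It contains $z_N$ and has diameter $O(q^2)$. The projection $p_t$ of $z_t$ onto $C$ lies on $[v_t,z_t]$ at distance $\eta$ from $v_t$, and $\|z_t-p_t\|\ge1-\eta>\varepsilon$. The linearization of (13) at $p_t$ is cut (2). By (12), it retains every other $z_\tau$.

*The inactive constraints.* Add $|\zeta(x)|\le3/4$, which confines all MILP solutions to $H$. For $\sigma=(\sigma_0,\dots,\sigma_k)\in\{-1,1\}^{k+1}$, put

$$L_\sigma(x)=\sigma_0x_{k+1}+\sum_{j=1}^k\sigma_jW^jx_j/\lambda_j.$$

Choose the integer $W$ so large that the following hold for every $\sigma$.

- The values $L_\sigma(v_t)$ are distinct. This is possible because their differences are nonzero polynomials in $W$.
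- If $x\in H\cap\mathbb Z^n$ is nonzero, and is a difference $z_\tau-z_t$ or has $\|x\|_1\le5\lambda_k$, then $L_\sigma(x)$ has the sign of its nonzero term of highest degree in $W$.

Fix $\sigma$. For $t<N$, put $\mu_t=e^{-L_\sigma(v_t)}$ and $\beta_t=\min_{\tau>t}L_\sigma(z_\tau)-1/2$. Choose $B>\max_t\mu_t$, and define

$$T_t(x)=\mu_t\big(\beta_t-L_\sigma(x)\big)+2\zeta(x)\big[\mu_t(1+L_\sigma(v_t)-\beta_t)-B\big],\qquad g_\sigma=\max_{t<N}T_t.$$

All $v_t$ lie in the hyperplane $\zeta=1/2$. There, $T_t$ is the tangent of $e^{-L_\sigma}-B$ at $v_t$. Strict convexity of the exponential shows that $g_\sigma=T_t$ in a neighborhood of $v_t$. Moreover, $g_\sigma$ is negative at every $v_t$ and at $z_N$, hence on $V$.

Convolve $g_\sigma$ with a smooth even probability density of small support. This makes it smooth, and preserves convexity and both properties. Add the constraints $g_\sigma\le0$.

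Now take $\eta$ so small that all added constraints are strict on $C$, that $g_\sigma=T_t$ near $p_t$, and that $\|p_t-v_t\|_1<1/2$. On $H$, the cut from $g_\sigma$ at $p_t$ is then $L_\sigma(x)\ge\beta_t$. It retains all $z_\tau$ with $\tau>t$.

*The run.* Start at $p_0$, which minimizes $\|x-z_0\|^2$ over $C$. Suppose that the FP has reached $p_t$. The point $z_{t+1}$ satisfies every cut, and we show that it is the unique optimal MILP solution.

Let $i$ be the coordinate changed between $a(t)$ and $a(t+1)$. Since $\|z_t-v_t\|_1\le3n$,

$$\|z_{t+1}-v_t\|_1\le\lambda_i+18q+1+3n\le2\lambda_k.\tag{14}$$

Let $x\ne z_{t+1}$ be feasible for the MILP. If $\|x-z_{t+1}\|_1>5\lambda_k$, then (14) shows that $x$ is not optimal, so assume otherwise. For $j\ge1$, put

$$\sigma_j=(-1)^{a_{j+1}(t+1)+\dots+a_k(t+1)}.$$

For either sign $\sigma_0$, the snake order shows that $\min_{\tau>t}L_\sigma(z_\tau)$ is attained at $\tau=t+1$. Hence $L_\sigma(x-z_{t+1})\ge0$ for both signs. It follows that $x$ and $z_{t+1}$ differ in one of the first $k$ coordinates, and that at the highest such coordinate $j$ their difference has sign $\sigma_j$.

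The move from $a(t)$ to $a(t+1)$ has sign $\sigma_i$. Therefore $\|x-z_t\|_1$ is at least $\lambda_j$, $2\lambda_i$ or $\lambda_i+\lambda_j$, according as $j>i$, $j=i$ or $j<i$. In each case,

$$\|x-v_t\|_1\ge\lambda_i+\lambda_1-3n\ge\|z_{t+1}-v_t\|_1+1.$$

So $x$ is farther from $p_t$ than $z_{t+1}$ is. The FP thus visits $z_1,\dots,z_N$, and we may take $q=\Theta(\sqrt R)$. □

The construction uses the fact that the FP of [3] linearizes inactive convex constraints. We do not determine the worst case for exact MILPs when only the cuts (2) are kept.

For $n=3$, the order $\sqrt R$ is also attained with two convex quadratic constraints.

**Example 2** Let $T\ge100$ be an integer, let $M=T^4$, and write $w=1-2x_3$. Consider

$$\begin{cases}x_1^2/T^2-x_2-x_3\le0\\ (x_1+Mw)^2-2Mx_1+6MTw\le0\\ 0\le x_1,x_2\le T^2,\quad0\le x_3\le1/2,\quad x\in\mathbb Z^3.\end{cases}$$

Integer points have $w=1$ and violate the second constraint. Start at $(T,1/2,1/2)$, and suppose that the current point is $(\alpha,\alpha^2/T^2-1/2,1/2)$ with $T\le\alpha\le T^2/4$. On $x_3=0$, the new cuts are

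$$x_2\ge\frac{2\alpha x_1-\alpha^2}{T^2},\qquad x_1\ge\alpha+3T+\frac{2\alpha x_1-\alpha^2}{2M}.$$

They have a componentwise least integer solution $(\xi,h,0)$, with $3T\le\xi-\alpha\le3T+2$. It satisfies the earlier cuts, which come from smaller $\alpha$, and it is the unique MILP optimum. It violates the first constraint by an amount between $8$ and $10$.

Its projection onto the set given by the first constraint and $x_3\le1/2$ is

$$\big(\xi/(1+2\mu/T^2),\ h+\mu,\ \min\{\mu,1/2\}\big),$$

where $\mu$ makes the first constraint active. That constraint is violated at $\mu=1/2$ and strict at $\mu=10$, so $1/2<\mu<10$. All other constraints are strict at the projection, which is therefore the next NLP solution. It has the assumed form, and $\alpha$ has increased by between $3T-10$ and $3T+2$.

Thus the FP takes at least $T/13$ iterations on an instance of encoding size $O(\log T)$. □

## 6 Lower Bounds When a Gap Is Allowed

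With gap $G$, every MILP solution of value at most $G$ is acceptable. It therefore suffices to find a long walk with short steps just outside a paraboloid.

**Theorem 3** *Fix $n\ge2$ and $0<\varepsilon\le1/4$. For all large $R$ and all $G\ge0$, the bound of Theorem 1 is attained, up to a constant factor, by some run with gap $G$ on an instance with differentiable convex constraints and diameter at most $R$.*

**Proof:** Theorem 2 gives the first term of each bound. For the second, first let $n\ge3$. We may assume $G\ge R^{1/6}$, since otherwise the first term dominates.

*The walk.* For a small constant $c>0$, put

$$r=\lfloor c\sqrt R\rfloor,\qquad q=\min\{\lfloor cG\rfloor,r\},\qquad b=\min\{q,\lfloor r/q\rfloor\},\qquad P=q^2b.$$

For large $R$, we have $2\le q\le r\le q^4$, which implies $r\le qP$. Put $s_1=q$, $s_2=qb$, and $s_j=r$ for $3\le j\le n-1$.

Let $w_D(t)$ be the distance from $t$ to the nearest multiple of $2D$. Define

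$$\pi(t)=(\lfloor t/q\rfloor\bmod2)+2(\lfloor t/P\rfloor\bmod2),$$

$$\xi_1(t)=q\big(4w_q(t)+\pi(t)\big),\qquad\xi_2(t)=b\,w_P(t).$$

If $n=3$, stop at time $N=P$. If $n\ge4$, let $(\xi_3,\dots,\xi_{n-1})$ follow the snake through $\{0,r,2r,\dots,r^2\}^{n-3}$, and let $N$ be the time at which it ends. It traverses each edge in exactly $P$ steps, by integer moves of length at most $q$.

In both cases $N\ge Pr^{n-3}$ and $0\le\xi_j\le7s_j^2$. Each coordinate changes by at most $7q$ per step.

We claim that, for $t\ne\tau$, some coordinate satisfies $|\xi_j(t)-\xi_j(\tau)|\ge s_j$. If this fails for $j=1$, then $\pi$ and $w_q$ agree at $t$ and $\tau$, so $t\equiv\tau\pmod{2q}$. Since $\pi$ also records the direction of $w_P$, the difference of the second coordinates is then a multiple of $2qb$. Failure for $j=2$ therefore gives $t\equiv\tau\pmod{2P}$.

This is impossible for $n=3$. For $n\ge4$, it places the remaining coordinates at distinct grid vertices or on vertex-disjoint grid edges. One of them then differs by at least $r$, which proves the claim.

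*The instance.* Let $L=112n$, and put

$$\Psi(x_1,\dots,x_{n-1})=8\sum_{j<n}\Big(\frac{x_j}{Ls_j}\Big)^2,\qquad z_t=\big(L\xi(t),\ \lfloor\Psi(L\xi(t))\rfloor-1\big).$$

Use the constraint $\Psi\le x_n$, together with a box of side $O(r^2)$ containing all points within distance $3$ of the $z_t$.

We have $\|\nabla\Psi(L\xi(t))\|\le1$, and $z_t$ violates the constraint by an amount in $[1,2)$. Its projection $p_t$ therefore satisfies $1/\sqrt2\le\|z_t-p_t\|\le2$. By the claim, for $\tau\ne t$, the value $\Psi(L\xi(\tau))$ exceeds the value of the tangent taken at $p_t$ by at least $8(1-2/L)^2>2$. Hence the cuts at $p_t$ retain $z_\tau$.

Also $\|z_{t+1}-p_t\|_1=O(q)$. For small $c$, this is at most $G$ and the diameter is at most $R$. Starting from $p_0$, the points $z_1,\dots,z_N$ are thus acceptable MILP solutions. Their number satisfies

$$N\ge q\cdot qb\cdot r^{n-3}=\Omega\left(\min\{G,\sqrt R\}\,\min\{G^2,\sqrt R\}\,R^{(n-3)/2}\right),$$

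which is the second term in Theorem 1.

For $n=2$, we may assume $cG\ge1$. Use the same construction with $s_1=q$ and $\xi_1(t)=qt$ for $0\le t\le q$. It gives $q=\Omega(\min\{G,\sqrt R\})$ iterations. □
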